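# Two-sided Wasserstein bounds for the laws of completely random measures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a completely random measure on $[0,1]^d$ with finite mean whose Lévy density is of order $s^{-1-\sigma}$ near zero, uniformly in the location, with $0\le\sigma<1$. The gamma, beta and generalized gamma families are examples. We determine, up to constants, the Wasserstein distance between its law and the law generated by any other Lévy intensity with finite mean. Realizations are compared in the bounded Lipschitz distance built on $|x-y|^\beta$, with $0<\beta<1$. The answer is an explicit norm of the difference of the two intensities. For $\beta=1$ the equivalence holds up to logarithmic factors, and for $d\ge3$ it can fail without them. For $\sigma>0$ and every $\beta\in(0,1]$, the smallest error attainable with $N$ atoms on average is of order $N^{1-1/\sigma-\beta/d}$, polynomially below that of truncation. We deduce error bounds for entire prior and posterior hazard curves.

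**Keywords and phrases:** Bayesian nonparametrics, completely random measures, hazard rate mixtures, Lévy intensity, posterior sampling, Wasserstein distance.

## 1. Introduction

Completely random measures (CRMs) underlie many nonparametric priors, including the standard mixture models for hazard rates [9, 12]. A CRM is specified by its Lévy intensity, and in computations this intensity is often replaced by a simpler one. It is therefore important to know how far the law of the random measure moves when the intensity changes.

Catalano, Lijoi and Prünster [8] proposed to answer this question with the Wasserstein distance. Building on Mariucci and Reiß [19], they bounded the distance between the masses that two CRMs assign to a fixed set. Their upper bound is the $L^1$ distance between the tails of the Lévy measures, and their lower bound is the difference of the means. The two agree when the tails are ordered, but the lower bound vanishes for any approximation that preserves the mean. Transport distances between Lévy measures were developed further in [7]. Catalano and Lavenant [5] then introduced a Wasserstein distance between the laws of the entire random measures. They bounded it above by a transport cost between the intensities and below by the distance between the mean measures, so the same gap remains. For random probabilities, exact values are known when only the base measure changes [20, 6].

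Related questions have been studied for Lévy processes. González Cázares, Kramer-Bang and Mijatović [10] obtain upper and lower rates, often matching, for processes attracted to a stable law. Kang and Lim [13] and Lim and Ooi [18] find optimal couplings for the quadratic cost among Markovian and immersion couplings. Autran [3] expands the distance between nearby infinitely divisible laws on the line. For truncations and other finite approximations of CRMs, see [1, 4, 16].

Here we close the gap for the distance of [5] on the cube with metric $|x-y|^\beta$, $0<\beta<1$. One CRM must have small jumps of a fixed order throughout the cube. The second intensity is subject to no condition except a finite mean. It may be finite, singular or inhomogeneous, and its tails may cross those of the first any number of times. We show that the distance between the laws is equivalent to a norm of the difference of the intensities, with constants that do not depend on the second intensity. For $\beta=1$ the same holds up to logarithmic factors.

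The norm reflects an effect that matching the jumps one by one does not capture. An error of size $r$ in one jump can be offset by a nearby atom of size at least $r$. Moving a unit of mass between jump sizes that differ by $r$ should then cost only the distance to such an atom. Our main theorem says that this saving is available, and that up to constants it is the only one.

The paper is organized as follows. Section 2 fixes the setting. Section 3 states the two-sided bounds and derives the optimal rate of finite approximation. Section 4 treats hazard rate mixtures and posterior sampling. All proofs are in Section 5.

## 2. Background and preliminaries

Let $\mathbb X=[0,1]^d$, with the maximum norm $|\cdot|$, and let $\mathbb R^+=(0,\infty)$. By an *intensity* we mean any measure $\nu$ on $\mathbb R^+\times\mathbb X$ with $\int s\,\nu(ds,dx)<\infty$. It generates the CRM
$$\tilde\mu_\nu(dx)=\int_{\mathbb R^+}s\,\mathcal N(ds,dx),$$
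where $\mathcal N$ is a Poisson random measure with mean $\nu$.

For $\beta\in(0,1]$ and a finite signed measure $m$, set
$$\|m\|_\beta=\sup\Big\{\int f\,dm:\ |f|\le1,\ |f(x)-f(y)|\le|x-y|^\beta\Big\}.$$
The distance between the laws of two random measures is
$$\mathbf W_\beta(\tilde\mu,\tilde\mu')=\inf\mathbb E\|\tilde\mu-\tilde\mu'\|_\beta,$$
where the infimum runs over all couplings. This is the distance of [5] for the ground metric $|x-y|^\beta$. By Kantorovich duality [21], it equals the supremum of $\mathbb EF(\tilde\mu)-\mathbb EF(\tilde\mu')$ over the functionals $F$ that are 1-Lipschitz for $\|\cdot\|_\beta$. We abbreviate $\mathbf W_\beta(\tilde\mu_\nu,\tilde\mu_{\nu'})$ to $\mathbf W_\beta(\nu,\nu')$, and write $\mathcal W$ for the Wasserstein distance of order one on $\mathbb R$.

Fix $\sigma\in[0,1)$ and define, for $r>0$ and Borel sets $A$,
$$V(r)=1+\int_{r\wedge1}^1s^{-1-\sigma}ds,\qquad p_\nu(A,r)=\int_{\mathbb R^+\times A}\Big(1\wedge\frac sr\Big)\nu(ds,dx).$$

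**Definition 1.** An intensity $\nu$ has *index* $\sigma$, with constants $a\in(0,1]$ and $L\ge1$, if
$$\nu(ds,dx)\ge a\,s^{-1-\sigma}\mathbb 1_{(0,a]}(s)\,ds\,dx\tag{1}$$
and
$$p_\nu(A,r)\le L\,\mathrm{Leb}(A)\,V(r)\quad\text{for all }A\text{ and }r.\tag{2}$$

These conditions hold for the extended gamma and generalized gamma intensities $s^{-1-\sigma}e^{-b(x)s}\alpha(x)\,ds\,dx$, when $b$ and $\alpha$ are bounded away from zero and infinity. They hold for the beta intensities $c\,s^{-1}(1-s)^{c-1}\mathbb 1_{(0,1)}(s)\alpha(x)\,ds\,dx$, with such an $\alpha$ and $\sigma=0$. The class is also stable under multiplication by $e^{-sK(x)}$ with $K\ge0$ bounded, which is the posterior update in hazard mixtures.

## 3. Two-sided bounds for CRMs

### 3.1. General result

Put
$$\kappa=\beta/d,\qquad \omega(r)=V(r)^{-\kappa},\qquad\omega(0)=0.$$
For small $r$, a CRM of index $\sigma$ has about $V(r)$ atoms larger than $r$, and $\omega(r)$ is their typical spacing in the ground metric. It is of order $r^{\sigma\beta/d}$ if $\sigma>0$, and of order $\log(1/r)^{-\beta/d}$ if $\sigma=0$.

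**Definition 2.** Let $\mathcal G_\beta$ consist of the functions $g:[0,\infty)\times\mathbb X\to\mathbb R$ that are continuously differentiable in $s$ and satisfy
$$g(0,x)=0,\qquad|\partial_sg|\le1,\qquad|\partial_sg(s,x)-\partial_sg(s',x)|\le\omega(|s-s'|),\tag{3}$$
$$|g(s,x)-g(s,y)|\le s\,|x-y|^\beta.\tag{4}$$
For two intensities, set
$$\Delta_\beta(\nu,\nu')=\sup_{g\in\mathcal G_\beta}\int g\,d(\nu-\nu').$$

**Theorem 1.** *Let $\nu$ have index $\sigma\in[0,1)$ and let $0<\beta_0\le\beta<1$. Then, for every intensity $\nu'$,*
$$c\,(1-\beta)(1-\kappa)^2\,\Delta_\beta(\nu,\nu')\le\mathbf W_\beta(\nu,\nu')\le\frac{C}{1-\kappa}\,\Delta_\beta(\nu,\nu'),$$
*where $c,C>0$ depend only on $d,\sigma,a,L$ and $\beta_0$.*

Thus a transport problem on a space of measures reduces to a linear problem for functions of $d+1$ variables. The test functions $g(s,x)=sf(x)$ give the distance between the mean measures, which is the lower bound in [5]. The last condition in (3) expresses the saving described in the introduction.

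*Remark 1.* The second CRM may also contain a finite deterministic measure $b$, provided that $\int\partial_sg(0,x)\,b(dx)$ is added to $\int g\,d\nu'$. Indeed, replace $b$ by the CRM with intensity $\eta^{-1}\delta_\eta\otimes b$. As $\eta\to0$, this CRM converges to $b$ in $\mathbf W_\beta$ by the law of large numbers, while $|g(\eta,x)/\eta-\partial_sg(0,x)|\le\omega(\eta)$.

For the endpoint $\beta=1$, let $\Lambda(t)=\log(e^2+1/t)$.

**Theorem 2.** *Let $\nu$ have index $\sigma\in[0,1)$ and let $\nu'\ne\nu$ be any intensity. Write $\mathbf W_1$ and $\Delta_1$ for the two distances between them. Then*
$$\begin{aligned}&\mathbf W_1\le C\Delta_1,&&\Delta_1\le C\,\mathbf W_1\Lambda(\mathbf W_1),&&\text{if }d\ge2,\\&\mathbf W_1\le C\Delta_1\Lambda(\Delta_1),&&\Delta_1\le C\,\mathbf W_1\Lambda(\mathbf W_1)^3,&&\text{if }d=1,\end{aligned}$$
*where $C$ depends only on $d,\sigma,a,L$ and $\int s\,d\nu$. If $d\ge3$ and $\nu(ds,dx)=s^{-1-\sigma}\mathbb 1_{(0,1]}(s)\,ds\,dx$, then $\sup_{\nu'}\Delta_1/\mathbf W_1=\infty$.*

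Hence the restriction $\beta<1$ cannot be dropped from Theorem 1. We do not claim that the powers of $\Lambda$ are optimal.

### 3.2. Homogeneous CRMs

The approach of [8] rests on the fact that one-dimensional distributions determine weak convergence of CRMs. In the homogeneous case they also determine the order of the distance.

**Corollary 3.** *In Theorem 1, let $\nu=\rho\otimes\mathrm{Leb}$ and $\nu'=\rho'\otimes\mathrm{Leb}$, with tails $U(u)=\rho(u,\infty)$ and $U'(u)=\rho'(u,\infty)$. Let $A_j$ be any set of Lebesgue measure $2^{-j}$. Then*
$$\mathbf W_\beta(\nu,\nu')\asymp\sup_\phi\int_0^\infty\phi\,(U-U')\,du\asymp\sum_{j\ge0}2^{j(1-\beta/d)}\,\mathcal W\big(\tilde\mu_\nu(A_j),\tilde\mu_{\nu'}(A_j)\big).$$
*The supremum is over $|\phi|\le1$ with $|\phi(u)-\phi(v)|\le\omega(|u-v|)$, and the constants depend only on $d,\sigma,a,L,\beta$.*

Keeping only constant $\phi$ gives the lower bound of [8, Theorem 1] for the set $\mathbb X$. Dropping the modulus of continuity gives its upper bound. When the means agree, the middle term is the cost of transporting $U(u)\,du$ to $U'(u)\,du$ in the metric $\omega(|u-v|)$.

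### 3.3. Optimal finite approximations

The form of $\Delta_\beta$ suggests pooling the jumps below $\epsilon$ into jumps of size $\epsilon$ with the same mean measure:
$$\nu_\epsilon(ds,dx)=\mathbb 1_{(\epsilon,\infty)}(s)\,\nu(ds,dx)+\delta_\epsilon(ds)\,\frac1\epsilon\int_{(0,\epsilon]}u\,\nu(du,dx).\tag{5}$$
The result is a compound Poisson random measure. Compensating small jumps is a classical device [2]. The next theorem shows that this version of it is optimal among all random measures, whether or not they are completely random.

**Theorem 4.** *Let $\nu$ have index $\sigma\in(0,1)$ and let $\beta\in(0,1]$. There are $c,C>0$, depending only on $d,\sigma,a,L,\beta$, such that:*

1. *For $\epsilon\le1$, the measure $\tilde\mu_{\nu_\epsilon}$ has at most $C\epsilon^{-\sigma}$ atoms on average, and $\mathbf W_\beta(\nu,\nu_\epsilon)\le C\epsilon^{1-\sigma+\sigma\beta/d}$.*
2. *If the support of a random measure $\tilde\mu'$ has expected cardinality at most $N$, where $N\ge1$, then $\mathbf W_\beta(\tilde\mu_\nu,\tilde\mu')\ge cN^{1-1/\sigma-\beta/d}$.*

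The optimal rate is therefore $N^{1-1/\sigma-\beta/d}$, with no logarithmic loss at $\beta=1$. Discarding the small jumps gives only $N^{1-1/\sigma}$, the order of the lost mean. Bounds based on the $L^1$ distance between tails cannot detect the gain, because $U'\le N$ forces $\int|U-U'|\ge\int(U-N)_+\ge cN^{1-1/\sigma}$.

## 4. Hazard rate mixtures and posterior sampling

Let $d=1$ and rescale the study period to $[0,1]$. Consider the hazard rate $\tilde h(t)=\int k(t\,|\,y)\,\tilde\mu(dy)$, where the kernel $k\ge0$ satisfies
$$\int_0^1k(t\,|\,y)\,dt\le C_k,\qquad\int_0^1|k(t\,|\,y)-k(t\,|\,y')|\,dt\le C_k|y-y'|.\tag{6}$$
This covers the Dykstra–Laud kernel $\mathbb 1\{y\le t\}$, as well as the rectangular, bathtub, Ornstein–Uhlenbeck and exponential kernels considered in [8]. Let $\tilde S$ be the survival function. Testing against $y\mapsto\int_0^1\operatorname{sgn}(\tilde h-\tilde h')(t)\,k(t\,|\,y)\,dt$ gives
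$$\sup_{t\le1}|\tilde S(t)-\tilde S'(t)|\le\int_0^1|\tilde h-\tilde h'|\,dt\le C_k\|\tilde\mu-\tilde\mu'\|_1.\tag{7}$$
For the Dykstra–Laud kernel, integration by parts gives the converse
$$\|\tilde\mu-\tilde\mu'\|_1\le|\tilde h(1)-\tilde h'(1)|+\int_0^1|\tilde h-\tilde h'|\,dt\le2\|\tilde\mu-\tilde\mu'\|_1.$$
In this case Theorem 2 is a two-sided statement about entire hazard curves.

Suppose that we observe $n$ possibly right-censored times $x_1,\dots,x_n\in[0,1]$. James [12] shows that, given the data and suitable latent variables, $\tilde\mu_\nu$ is the sum of finitely many fixed-location jumps and an independent CRM with intensity
$$\nu^*(ds,dy)=e^{-sK_n(y)}\nu(ds,dy),\qquad K_n(y)=\sum_{i=1}^n\int_0^{x_i}k(u\,|\,y)\,du.$$
Note that $\nu^*$ does not involve the latent variables. Consider the scheme that draws the latent variables and the fixed jumps exactly, and replaces $\nu^*$ by $(\nu^*)_\epsilon$ as in (5).

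**Corollary 5.** *Let $d=1$, let $\nu$ have index $\sigma\in(0,1)$ and assume (6). For $\epsilon\le1$ the scheme uses on average at most $C\epsilon^{-\sigma}$ atoms besides the fixed ones. Its output $\tilde h^\epsilon$ can be coupled with an exact posterior hazard $\tilde h^*$ so that*
$$\mathbb E\sup_{t\le1}|\tilde S^*(t)-\tilde S^\epsilon(t)|\le\mathbb E\int_0^1|\tilde h^*-\tilde h^\epsilon|\,dt\le C\epsilon\,(1+n\epsilon^{1-\sigma}),$$
*where $C$ depends neither on $n$ nor on the data.*

For fixed data and small $\epsilon$, the error for the whole curve is thus at most of the order of one removed jump. The total removed mass has the larger order $\epsilon^{1-\sigma}$. The case $n=0$ covers the prior.

## 5. Proofs

The proofs compare the two measures on all dyadic scales, in the spirit of Komlós, Major and Tusnády [14]. They also use the Mecke and perturbation formulas for Poisson processes [15], a stopping argument of Calderón–Zygmund type, and the approximation of transport norms by randomly shifted trees [11, 17].

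### 5.1. Dyadic notation

Unless stated otherwise, $\beta_0\le\beta\le1$ and constants depend only on $d,\sigma,a,L,\beta_0$.

Since $V(r)\ge r^{-\sigma}$, the function $rV(r)$ is nondecreasing. Hence $\omega$ is nondecreasing, $\omega(r)/r$ is nonincreasing, and $\omega$ is subadditive. For $j\ge0$, define $r_j\in(0,1]$ by $V(r_j)=2^j$, and let $w_j=\omega(r_j)=2^{-j\kappa}$. Then
$$r_{j+1}\le r_j/2,\qquad w_j\le2w_{j+1},\qquad\sum_{k\ge j}w_k\le Cw_j.$$

Let $R\supseteq\mathbb X$ be a cube of side at most 4, with normalized Lebesgue measure $\lambda$. We now allow intensities on $\mathbb R^+\times R$, and put
$$\nu_*(ds,dx)=s^{-1-\sigma}\mathbb 1_{(0,1]}(s)\,ds\,\lambda(dx).$$
Bisecting the coordinates cyclically gives nested partitions $\mathcal T_j$ of $R$ into $2^j$ cells. Define
$$\|m\|_{\mathcal T}=\sum_{j\ge0}w_j\sum_{I\in\mathcal T_j}|m(I)|,$$
and let $\mathbf W_{\mathcal T}$ be the corresponding Wasserstein distance. Duality applies to it, since the norm embeds the measures in $\ell^1$.

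Let $\mathcal G_{\mathcal T}$ consist of the measurable $g$ on $[0,\infty)\times R$ that satisfy (3) and, in place of (4), the bound $|g(s,x)-g(s,y)|\le sw_j$ whenever $x,y$ share a cell of $\mathcal T_j$. Define $\Delta_{\mathcal T}$ from this class. Finally, set
$$\mathcal E(\nu,\nu')=\sum_{j\ge0}w_j\sum_{I\in\mathcal T_j}\mathcal W\big(\tilde\mu_\nu(I),\tilde\mu_{\nu'}(I)\big)\le\mathbf W_{\mathcal T}(\nu,\nu').$$
Both $\mathcal E$ and $\mathbf W_{\mathcal T}$ satisfy the triangle inequality. Neither increases when the same intensity is added to both arguments.

### 5.2. Proof of the upper bound in Theorem 1

Let $\bullet$ stand either for $\mathcal T$, or for $\beta$ with $R=\mathbb X$. In both cases $\|\delta_x\|_\bullet\le C$, and $\|\delta_x-\delta_y\|_\bullet\le Cw_j$ if $x,y$ share a cell of $\mathcal T_j$. Let $F$ be 1-Lipschitz for $\|\cdot\|_\bullet$.

**Lemma 6.** *Let $\epsilon>0$ and $a',s_0\in(0,1]$, and suppose that $\nu\ge a'\nu_*$ on $(\epsilon/2,s_0]\times R$. Fix $x\in R$ and put $g(s)=\mathbb E[F(\tilde\mu_\nu+s\delta_x)-F(\tilde\mu_\nu)]$. If $s,s'\ge0$, $|s-s'|\le\epsilon$ and $h>0$, then*
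$$\Big|\frac{g(s+h)-g(s)}h-\frac{g(s'+h)-g(s')}h\Big|\le C\Big(\frac{V(s_0)}{a'}\Big)^\kappa\omega(\epsilon).$$
*If $\sigma>0$, the left side is also at most $C\{\epsilon/s_0+(\epsilon^\sigma/a')^\kappa\}$.*

*Proof.* For $j\ge1$, let $J_j\in\mathcal T_j$ be the sibling of the cell containing $x$. These cells are disjoint. The Poisson process contains an independent component with intensity $a'\nu_*$ on $(\epsilon/2,s_0]\times R$. Group its jump sizes into the blocks $(b/2,b]$, where $b=s_02^{-l}>\epsilon$ and $l\ge0$ is an integer.

Let $b_j$ be the right endpoint of the highest block occupied over $J_j$, and choose uniformly a point $(\xi_j,x_j)$ of that block over $J_j$. If no block is occupied, put $b_j=\xi_j=0$ and take any $x_j\in J_j$. With $T(z)=(V(z)-V(s_0))_+$, we have
$$\mathbb P(b_j<z)\le\exp\{-a'2^{-j}T(z)\},\qquad z\ge\epsilon.\tag{8}$$

Fix $n$, and condition on everything except the values of $\xi_1,\dots,\xi_n$ within their blocks. These variables are then independent. If $b_j>0$, the density of $\xi_j$ is proportional to $s^{-1-\sigma}$ on $(b_j/2,b_j]$, so its total variation on $\mathbb R$ is at most $16/b_j$. Let $m$ be the rest of the random measure, and set
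$$f(s,z)=F\Big(m+s\delta_x+\sum_{j\le n}z_j\delta_{x_j}\Big),\qquad\bar f(s,z)=\mathbb E_\xi f(s,\xi+z).$$
Mollification with a kernel supported in the positive orthant preserves bounds on directional derivatives, so we may assume that $f$ is smooth.

Let $\partial_j$ be the derivative in $z_j$. Put $X_1=\partial_1$ and $X_j=\partial_j-\partial_{j-1}$ for $j\ge2$. The Lipschitz property gives
$$|X_jf|+|(\partial_s-\partial_j)f|\le Cw_j.$$
For any constant vector field $X$, integration by parts in $\xi_j$ gives $|\partial_jX\bar f|\le16\,b_j^{-1}\sup|Xf|$. Therefore, with $b_0=\infty$,
$$|\partial_sX_j\bar f|=|X_j(\partial_s-\partial_j)\bar f+\partial_jX_j\bar f|\le Cw_j(b_{j-1}^{-1}+b_j^{-1}).$$
Since also $|X_j\bar f|\le Cw_j$ and $\partial_s=\sum_{j\le n}X_j+(\partial_s-\partial_n)$, we obtain
$$|\partial_s\bar f(s,0)-\partial_s\bar f(s',0)|\le C\sum_{j\le n}w_j(1\wedge\epsilon/b_j)+Cw_n.$$

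Average over a common shift of $s,s'$ in $[0,h]$, remove the mollification and the conditioning, and let $n\to\infty$. We have $\mathbb E(1\wedge\epsilon/b_j)=\int_0^1\mathbb P(b_j<\epsilon/u)\,du$ and $\sum_jw_je^{-y2^{-j}}\le C(1+y)^{-\kappa}$. By (8), the quantity in the lemma is thus at most
$$C\int_0^1\{1+a'T(\epsilon/u)\}^{-\kappa}du.$$
The first bound follows from $1+a'T(z)\ge a'V(z)/V(s_0)$ and
$$V(\epsilon)\le V(\epsilon/u)+\epsilon^{-\sigma}\log(1/u)\le V(\epsilon/u)\{1+u^{-\sigma}\log(1/u)\}.$$
For the second, split the integral at $u=2\epsilon/s_0$ and use $T(z)\ge cz^{-\sigma}$ for $z\le s_0/2$. $\square$

Now let $\nu_\theta=(1-\theta)\nu+\theta\nu'$ and $g_\theta(s,x)=\mathbb E[F(\tilde\mu_{\nu_\theta}+s\delta_x)-F(\tilde\mu_{\nu_\theta})]$. The perturbation formula states that
$$\mathbb EF(\tilde\mu_{\nu'})-\mathbb EF(\tilde\mu_\nu)=\int_0^1\!\!\int g_\theta\,d(\nu'-\nu)\,d\theta.\tag{9}$$
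For finite intensities it follows by differentiating the Poisson series [15, Chapter 19]. In general, restrict both intensities to $s>\eta$ and let $\eta\to0$, using $|g_\theta|\le Cs$ and dominated convergence.

Suppose that $\nu\ge a\nu_*$ on $(0,a]\times R$. For $\theta<1$, Lemma 6 applies to $\nu_\theta$ for every $\epsilon$, with $a'=(1-\theta)a$ and $s_0=a$. The difference quotients of $g_\theta(\cdot,x)$ are then bounded and have modulus of continuity $C(1-\theta)^{-\kappa}\omega$. By the Arzelà–Ascoli theorem, $g_\theta(\cdot,x)$ has a derivative with the same properties. The condition in $x$ follows from the bound on $\|\delta_x-\delta_y\|_\bullet$. Hence
$$g_\theta\in C(1-\theta)^{-\kappa}\,\mathcal G_\bullet.\tag{10}$$
For $\kappa<1$, formula (9) gives
$$\mathbf W_\bullet(\nu,\nu')\le C(1-\kappa)^{-1}\Delta_\bullet(\nu,\nu'),\tag{11}$$
which contains the upper bound of Theorem 1. If both intensities dominate $\nu_*$, we can take $a'=s_0=1$ for every $\theta$. Thus, for arbitrary intensities $\nu_1,\nu_2$,
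$$\mathbf W_{\mathcal T}(\nu_1+\nu_*,\nu_2+\nu_*)\le C\Delta_{\mathcal T}(\nu_1,\nu_2).\tag{12}$$

### 5.3. Proof of the lower bound in Theorem 1

We first treat intensities that satisfy
$$p_\nu(I,r_i)\le C(1+j-i)\,2^{i-j}\qquad\text{for all }I\in\mathcal T_j,\ 0\le i\le j.\tag{13}$$
For these, $\int g\,d\nu$ is the expected sum of $g$ over the atoms. That sum need not be a Lipschitz functional. We expand it along the tree and use the independence of sibling cells to control each term.

**Lemma 7.** *Let $\kappa<1$ and let $\nu_1,\nu_2$ satisfy (13). For every $g\in\mathcal G_{\mathcal T}$,*
$$\Big|\int g\,d(\nu_1-\nu_2)\Big|\le C(1-\kappa)^{-2}\,\mathbf W_{\mathcal T}(\nu_1,\nu_2).$$
*If $g$ does not depend on $x$, then $\mathbf W_{\mathcal T}$ may be replaced by $\mathcal E$.*

*Proof.* **Step 1: preliminary estimates.** Write $M_I$ for the mass of a cell $I\in\mathcal T_j$. Under either intensity, subadditivity gives
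$$\mathbb E(1\wedge M_I/r_i)\le C(1+j-i)2^{i-j},\qquad i\le j.\tag{14}$$
Since $\omega(u)\le w_j+2\sum_{i=1}^jw_i\mathbb 1\{u>r_i\}$, it follows that
$$\mathbb E\,\omega(M_I)\le Cw_j\sum_{l\ge0}(1+l)2^{-l(1-\kappa)}\le C(1-\kappa)^{-2}w_j.\tag{15}$$

Put $\gamma(s,x)=\int_0^1\partial_sg(us,x)\,du$, so that $g=s\gamma$, and $\zeta=\partial_sg-\gamma=s\,\partial_s\gamma$. Then $|\gamma|\le1$ and $|\zeta(s,x)|\le\omega(s)$. As functions of $s$, $\gamma$ has modulus $\omega$ and $\zeta$ has modulus $2\omega$.

If $x,y$ share a cell of $\mathcal T_k$, then $|\gamma(s,x)-\gamma(s,y)|\le w_k$. Comparing $\partial_sg$ with its difference quotient of step $\epsilon$ also gives
$$|\zeta(s,x)-\zeta(s,y)|\le2\omega(\epsilon)+2w_k(1+s/\epsilon)\qquad\text{for all }\epsilon>0.\tag{16}$$
Choose a point $x_K$ in every cell $K$. If $K\in\mathcal T_k$ has parent $\hat K$, let $\gamma_K(s)=\gamma(s,x_K)-\gamma(s,x_{\hat K})$, and define $\zeta_K$ likewise. Thus $|\gamma_K|\le2w_k$.

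**Step 2: a telescoping sum.** For $k\ge j$, let $t_{j,k}=r_jw_j/w_k$. These thresholds are at least $r_j$, increase to infinity with $k$, and satisfy $t_{j+1,k}\le t_{j,k}/2$. For $I\in\mathcal T_j$, define
$$\Phi_I=g(M_I,x_I)+\sum_{K\subsetneq I}(2M_K-M_I-t_{j,k})_+\,\gamma_K(M_I),$$
$$Z_I=\zeta(M_I,x_I)+\sum_{K\subsetneq I}\frac{(2M_K-M_I-t_{j,k})_+}{M_I}\,\zeta_K(M_I).$$
Here $k$ is the level of $K$, and $Z_I=0$ if $M_I=0$.

Only cells that carry more than half the mass of $I$ contribute. They form a chain, along which the weights decrease and eventually vanish. Summation by parts shows that $Z_I$ is a convex combination of values $\zeta(M_I,x)$ with $x\in I$. Likewise, $\Phi_I$ is a convex combination of values $g(M_I,x)$. Consequently $\Phi_I$ differs from $\int_I\gamma(M_I,x)\,\tilde\mu(dx)$ by at most $w_jM_I$.

Under the intensity $\nu_l$, the Mecke formula gives
$$\mathbb E\int_I\gamma(M_I,x)\,\tilde\mu(dx)=\int_{\mathbb R^+\times I}s\,\mathbb E\gamma(s+M_I,x)\,\nu_l(ds,dx).$$
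Together with (15), this shows that $\mathbb E\sum_{I\in\mathcal T_n}\Phi_I\to\int g\,d\nu_l$. If $J,J'$ are the children of $I$, let $\Gamma_I=\Phi_J+\Phi_{J'}-\Phi_I$. Then
$$\int g\,d\nu_l=\mathbb E\Phi_R+\lim_{n\to\infty}\sum_{j<n}\sum_{I\in\mathcal T_j}\mathbb E\Gamma_I.\tag{17}$$

Regard $\Gamma_I$ as a function of the variables $(M_K)_{K\subsetneq I}$, with $M_I=M_J+M_{J'}$. Let $D_{I,K}$ be its partial derivative in $M_K$, where the derivative of $y_+$ is read as $\mathbb 1\{y>0\}$. Along a segment between two finite measures only finitely many variables matter, and the chain rule holds almost everywhere. In the next two steps $I\in\mathcal T_j$, $A=M_J$ and $B=M_{J'}$.

**Step 3: the derivative in the mass of a child.** We claim that
$$|D_{I,J}|\le C\{w_j+\omega(B)\}.\tag{18}$$
Differentiating the positive parts contributes $O(w_j)$, because each of $\Phi_I$ and $\Phi_J$ has at most one active cell per level. Hence
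$$D_{I,J}=\gamma(A,x_J)-\gamma(A+B,x_I)+Z_J-Z_I+O(w_j).$$
The first difference is at most $w_j+\omega(B)$ in absolute value. If $A\le B\vee r_j$, then $|Z_J|+|Z_I|\le2\omega(A)+\omega(B)$, and (18) follows.

Suppose that $A>B\vee r_j$. Choose a chain $K_j=I\supset K_{j+1}=J\supset K_{j+2}\supset\cdots$ that includes all subcells of $J$ with mass above $A/2$. Put $y_k=2M_{K_k}-A$. For weights $c=(c_k)_{k>j}$, write
$$Z(c)=\zeta(A,x_I)+\sum_{k>j}c_k\,\zeta_{K_k}(A).$$
Consider the three nonincreasing sequences
$$c_k=\frac{(y_k-B-t_{j,k})_+}{A+B},\qquad c'_k=\frac{(y_k-t_{j,k})_+}{A},\qquad c''_k=\frac{(y_k-t_{j+1,k})_+}{A},$$
with the exception that $c''_{j+1}=1$. Then $Z_J=Z(c'')$. Also $|Z_I-Z(c)|\le2\omega(B)$, since both are convex combinations with the same coefficients.

The sequence
$$c'_k-c_k=\frac{(y_k-t_{j,k})_+\wedge B}{A}+\frac{B\,(y_k-B-t_{j,k})_+}{A(A+B)}$$
is nonincreasing and lies in $[0,2B/A]$. The partial sums of $\zeta_{K_k}(A)$ are bounded by $2\omega(A)$. Summation by parts gives
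$$|Z(c')-Z(c)|\le4\omega(A)B/A\le4\omega(B).$$

It remains to compare $c'$ and $c''$. Put $q_k=t_{j,k}/A$, so that $0\le c''_k-c'_k\le q_k$. Let $n\ge j$ be the last index with $q_n\le1$. For $j<k\le n$, inequality (16) with $\epsilon=r_jq_k^{-1/2}$ gives $|\zeta_{K_k}(A)|\le Cw_jq_k^{-1/2}$. As $q_k$ grows geometrically, these indices contribute at most
$$Cw_j\sum_{j<k\le n}q_k^{1/2}\le Cw_j.$$
For $k>n$ we have $c'_k=0$. By summation by parts, these indices contribute at most the oscillation of $\zeta(A,\cdot)$ on $K_n$. Since $q_{n+1}>1$ implies $w_nA/r_j\le2w_j$, inequality (16) with $\epsilon=r_j$ bounds this oscillation by $Cw_j$. This proves (18).

**Step 4: the derivative in the mass of a deeper cell.** If $K\in\mathcal T_k$, $K\subsetneq J$ and $y=2M_K-A$, then
$$D_{I,K}=2\,\mathbb 1\{y>t_{j+1,k}\}\,\gamma_K(A)-2\,\mathbb 1\{y>B+t_{j,k}\}\,\gamma_K(A+B).$$
In particular $|D_{I,K}|\le8w_k$.

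Fix $K$ and a finite measure, and let $I$ run over the ancestors of $K$ at levels $j\le k-2$. The corresponding values $y=y^{(j)}$ are nondecreasing in $j$. Whatever the value of $B$, the derivative vanishes until the first level with $y^{(j)}>t_{j+1,k}$. If there is such a level, call it $i-1$. For $j\ge i+1$ we then have
$$A\ge y^{(j)}>t_{i,k},\qquad y^{(j)}-t_{j,k}>r_i/2.$$
For $s\ge t_{i,k}$, inequality (16) with $\epsilon=r_i$ gives $|\gamma_K'(s)|=|\zeta_K(s)|/s\le10\,w_k/r_i$. If $B\le r_i/2$, both indicators equal one. Hence, for every $B$,
$$|D_{I,K}|\le Cw_k\,(1\wedge B/r_i),\qquad i+1\le j\le k-2.\tag{19}$$

For $K\subseteq J$, let $\bar D_{I,K}$ be the expectation of $|D_{I,K}|$ when the measure on $J'$ is replaced by a CRM with intensity $\nu_1$ or $\nu_2$, whichever gives the larger value. We now sum over the ancestors of $K$. For the parent use (18) and (15). For the levels $i-1$ and $i$ use the bound $8w_k$, and for the others use (19) and (14). For every finite measure, this gives
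$$\sum_{I\supsetneq K}\bar D_{I,K}\le C(1-\kappa)^{-2}w_k.\tag{20}$$

**Step 5: exchanging one child at a time.** Let $(\tilde\mu_1,\tilde\mu_2)$ be any coupling of the two CRMs. Take copies $m_1$ of $\tilde\mu_1|_{J'}$ and $m_2$ of $\tilde\mu_2|_J$, independent of the coupling. By complete randomness,
$$\begin{aligned}\mathbb E\Gamma_I(\tilde\mu_1)-\mathbb E\Gamma_I(\tilde\mu_2)={}&\mathbb E\big[\Gamma_I(\tilde\mu_1|_J+m_1)-\Gamma_I(\tilde\mu_2|_J+m_1)\big]\\&+\mathbb E\big[\Gamma_I(m_2+\tilde\mu_1|_{J'})-\Gamma_I(m_2+\tilde\mu_2|_{J'})\big].\end{aligned}$$
By the chain rule, the absolute value of this difference is at most
$$\sum_{K\subsetneq I}\mathbb E\Big[|\tilde\mu_1(K)-\tilde\mu_2(K)|\int_0^1\bar D_{I,K}\big(u\tilde\mu_1+(1-u)\tilde\mu_2\big)\,du\Big].$$
By (20), the sum over $I$ is at most $C(1-\kappa)^{-2}\,\mathbb E\|\tilde\mu_1-\tilde\mu_2\|_{\mathcal T}$. The root term $\Phi_R$ is $C$-Lipschitz for $\|\cdot\|_{\mathcal T}$, since its partial derivatives are bounded by $C$ in $M_R$ and by $4w_k$ in $M_K$. The first assertion now follows from (17).

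If $g$ does not depend on $x$, then $\Gamma_I=g(A)+g(B)-g(A+B)$. Each exchange may then use an optimal coupling of the masses of that child alone, which gives the bound with $\mathcal E$. $\square$

The next lemma removes the need for (13) on the second intensity. Any excess of jumps in a cell is visible in the law of its mass, and this pays for redistributing them.

**Lemma 8.** *Suppose that $p_\nu(Q,r)\le L'2^{-j}V(r)$ for all $j\ge0$, $Q\in\mathcal T_j$ and $r>0$, where $L'=4^dL$. For every intensity $\nu'$ there is an intensity $\nu''$ satisfying (13) with $\Delta_{\mathcal T}(\nu',\nu'')\le C\mathcal E(\nu,\nu')$.*

*Proof.* For $Q\in\mathcal T_j$, let $\tau(Q)$ be the largest $r\ge r_j$ such that $p_{\nu'}(Q,r)\ge4L'2^{-j}V(r)$. Set $\tau(Q)=0$ if there is no such $r$. The function $p_{\nu'}(Q,\cdot)$ is continuous and vanishes at infinity. Hence $\tau(Q)$ is well defined, and equality holds at $\tau(Q)$ when it is positive.

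Suppose that $\tau=\tau(Q)>0$ and put $y=L'2^{-j}V(\tau)\le L'$. The Laplace functional and the inequalities $(1\wedge u)/2\le1-e^{-u}\le1\wedge u$ give
$$\mathbb Ee^{-\tilde\mu_\nu(Q)/\tau}\ge e^{-y},\qquad\mathbb Ee^{-\tilde\mu_{\nu'}(Q)/\tau}\le e^{-2y}.$$
The function $u\mapsto\tau e^{-u/\tau}$ is 1-Lipschitz on $[0,\infty)$, and $e^{-y}-e^{-2y}\ge ye^{-2L'}$. Therefore
$$\int_{(0,\tau]\times Q}s\,d\nu'\le4\tau y\le4e^{2L'}\,\mathcal W\big(\tilde\mu_\nu(Q),\tilde\mu_{\nu'}(Q)\big).\tag{21}$$
Moreover, for every $Q\in\mathcal T_j$ and $r\ge r_j$,
$$\int_{(\tau(Q),\infty)\times Q}\frac{s}{s\vee r}\,d\nu'\le4L'2^{-j}V(r).\tag{22}$$
For $r\ge\tau(Q)$ this follows from the definition. For $r<\tau(Q)$, the integral is at most $p_{\nu'}(Q,\tau(Q))$, and $V$ is nonincreasing.

We construct the finite measure $s\,\nu''(ds,dx)$ by moving the mass of $s\,\nu'(ds,dx)$. Assign $(s,x)$ to the largest cell $Q\ni x$ with $s\le\tau(Q)$, and proceed as follows.

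- If there is no such cell, leave the mass in place.
- If $Q=R$, delete it.
- If $Q\in\mathcal T_k$ with $k\ge1$, move it to the size $s\vee r_{k-1}$ and spread it uniformly over $Q$.

For $g\in\mathcal G_{\mathcal T}$, a unit of mass assigned to level $k$ changes the integral of $g/s$ by at most $3w_k$. By (21), $\Delta_{\mathcal T}(\nu',\nu'')\le C\mathcal E(\nu,\nu')$.

Now fix $I\in\mathcal T_j$ and $i\le j$. The quantity $p_{\nu''}(I,r_i)$ is the integral of $1/(s\vee r_i)$ against $s\,\nu''$ over $\mathbb R^+\times I$. Mass in $I$ that was left in place, or assigned to a proper subcell of $I$, originally had $s>\tau(I)$. Sizes only increase, so by (22) it contributes at most $4L'2^{i-j}$.

Mass assigned to a cell $Q\supseteq I$ at level $k\ge1$ had $s>\tau(\hat Q)$, and a fraction $2^{k-j}$ of it lands in $I$. By (22) for $\hat Q$ and $r=r_{k-1}\vee r_i$, it contributes at most $8L'2^{\min(k-1,i)-j}$. Summing over $k\le j$ gives $p_{\nu''}(I,r_i)\le12L'(1+j-i)2^{i-j}$. $\square$

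We can now prove the lower bound. By (2), Lemma 8 applies to $\nu$. Since $p_{\nu_*}(I,r)\le C\lambda(I)V(r)$, both $\nu+\nu_*$ and $\nu''+\nu_*$ satisfy (13). By the triangle inequality, (12) and Lemma 8,
$$\mathbf W_{\mathcal T}(\nu+\nu_*,\nu''+\nu_*)\le\mathbf W_{\mathcal T}(\nu,\nu')+C\Delta_{\mathcal T}(\nu',\nu'')\le C\,\mathbf W_{\mathcal T}(\nu,\nu').\tag{23}$$
The distance $\Delta_{\mathcal T}$ depends only on the difference of its arguments. Lemmas 7 and 8 therefore yield
$$\Delta_{\mathcal T}(\nu,\nu')\le\Delta_{\mathcal T}(\nu,\nu'')+\Delta_{\mathcal T}(\nu'',\nu')\le C(1-\kappa)^{-2}\,\mathbf W_{\mathcal T}(\nu,\nu').\tag{24}$$

Finally take $R=z+[-2,2)^d$, with $z$ uniform on $[0,2]^d$. Extend $g\in\mathcal G_\beta$ to $R$ by coordinatewise projection onto $\mathbb X$. Cells of level $j$ have diameter at most $8\cdot2^{-j/d}$, so $\Delta_\beta\le8\Delta_{\mathcal T}$ for every $z$.

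Let $I_j^z(x)$ be the cell of level $j$ containing $x$. For a signed measure $m$ on $\mathbb X$,
$$\mathbb E_z\|m\|_{\mathcal T}=\int f\,dm,\qquad f(x)=\mathbb E_z\sum_{j\ge0}w_j\operatorname{sgn}m\big(I_j^z(x)\big).$$
Level $j$ separates $x$ and $y$ with probability at most $d\,2^{j/d}|x-y|$. Thus $|f|\le C$ and
$$|f(x)-f(y)|\le2\sum_{j\ge0}2^{-j\beta/d}\big(1\wedge d\,2^{j/d}|x-y|\big)\le\frac{C}{1-\beta}|x-y|^\beta.$$
It follows that $\mathbb E_z\|m\|_{\mathcal T}\le C(1-\beta)^{-1}\|m\|_\beta$. Fix a coupling, use it to bound the right side of (24), and average over $z$. Taking the infimum over couplings completes the proof of Theorem 1. $\square$

### 5.4. Proof of Theorem 2

Let $\bar m=\int s\,d\nu$; constants may now depend on $\bar m$. For $d\ge2$, the upper bound on $\mathbf W_1$ is (11). For $d=1$, note that $\int s\,d\nu'\le\bar m+\Delta_1$. By (10), the inner integral in (9) is then at most $\min\{C\Delta_1/(1-\theta),\,2\bar m+\Delta_1\}$. Integration in $\theta$ gives $C\Delta_1\Lambda(\Delta_1)$.

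For the converse, let $f$ be a test function for $\|\cdot\|_\beta$ and let $0<\delta\le1$. The function $x\mapsto\min_y\{f(y)+\delta^{\beta-1}|x-y|\}$ is bounded by one, is $\delta^{\beta-1}$-Lipschitz, and lies within $\delta^\beta$ of $f$. Since $\int s\,d\nu'\le\bar m+\mathbf W_1$, we get
$$\mathbf W_\beta\le\delta^{\beta-1}\mathbf W_1+\delta^\beta(2\bar m+\mathbf W_1).$$
With $\delta=1\wedge\mathbf W_1$ and $\beta=1-1/\Lambda(\mathbf W_1)\ge1/2$, this gives $\mathbf W_\beta\le C\mathbf W_1$. As $\mathcal G_1\subseteq\mathcal G_\beta$, Theorem 1 yields both bounds on $\Delta_1$.

For the last assertion, let $d\ge3$, $\beta=1$ and $p=d/(d-1)\in(1,2)$. Fix $n\ge1$ and put $\delta=r_n/2$. Define $v(s)=\delta2^{-j/p}$ for $s\in(r_{j+1},r_j]$ and $0\le j<n$, and $v(s)=0$ otherwise. These size intervals have $\nu$-mass $2^j$.

Reduce every jump $s$ of $\tilde\mu_\nu$ by $v(s)$ and add the deterministic measure $(\int v\,d\nu)\,\mathrm{Leb}$. Call the result $\tilde\mu'$. By the approximation in Remark 1, it suffices to consider this CRM. The test function $g(s)=\int_0^s\omega$ has zero derivative at the origin and gives
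$$\Delta_1\ge\sum_{j<n}2^j\,\delta2^{-j/p}\,\omega(r_{j+1}/2)\ge\delta n/4.$$

Every test function for $\|\cdot\|_1$ has a $C$-Lipschitz extension $f$ supported in a fixed ball $B\subset\mathbb R^d$. With $G(z)=z/|z|_2^d$, we have $f(x)=c_d\int_B\nabla f(y)\cdot G(x-y)\,dy$. Hence
$$\mathbb E\|\tilde\mu_\nu-\tilde\mu'\|_1\le C\int_B\mathbb E\Big|\int H_y\,d(\mathcal N-\nu)\Big|\,dy,\qquad H_y(s,x)=v(s)\,G(x-y).$$
Each size interval contributes at most $C(\delta/t)^p$ to $\nu(|H_y|>t)$, so $\nu(|H_y|>t)\le Cn(\delta/t)^p$. Splitting at $t_0=\delta n^{1/p}$ bounds the inner expectation by
$$C\Big(\int_{|H_y|\le t_0}|H_y|^2d\nu\Big)^{1/2}+2\int_{|H_y|>t_0}|H_y|\,d\nu\le Ct_0.$$
Thus $\Delta_1/\mathbf W_1\ge cn^{1/d}$, which is unbounded. $\square$

### 5.5. Proof of Corollary 3

Take $R=\mathbb X$. Averaging a test function over $x$ preserves (3) and its integrals against $\nu$ and $\nu'$. Thus $\Delta_\beta=\Delta_{\mathcal T}$, and both may be computed with $g$ independent of $x$. Writing $\phi=g'$, Fubini's theorem identifies them with the middle term of the corollary. The first equivalence is then Theorem 1.

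The last term is $\mathcal E(\nu,\nu')$. By (11), $\mathcal E\le\mathbf W_{\mathcal T}\le C(1-\kappa)^{-1}\Delta_{\mathcal T}$. Conversely, the derivation of (23) remains valid with $\mathcal E$ in place of $\mathbf W_{\mathcal T}$. The second assertion of Lemma 7 and Lemma 8 then give $|\int g\,d(\nu-\nu')|\le C(1-\kappa)^{-2}\mathcal E(\nu,\nu')$ for every test function independent of $x$. $\square$

### 5.6. Proof of Theorem 4

The total mass of $\nu_\epsilon$ is $p_\nu(\mathbb X,\epsilon)\le LV(\epsilon)\le C\epsilon^{-\sigma}$. In particular $\int_{s\le\epsilon}s\,d\nu\le C\epsilon^{1-\sigma}$. In (9) with $\nu'=\nu_\epsilon$,
$$\int g_\theta\,d(\nu_\epsilon-\nu)=\int_{s\le\epsilon}s\Big\{\frac{g_\theta(\epsilon,x)}\epsilon-\frac{g_\theta(s,x)}s\Big\}\nu(ds,dx).$$
For $\theta<1$, the term in braces is bounded by the oscillation of $\partial_sg_\theta(\cdot,x)$ on $[0,\epsilon]$.

Suppose that $\nu\ge a'\nu_*$ on $(0,s_0]\times\mathbb X$. Every interpolated intensity agrees with $\nu$ on $s>\epsilon$. The second bound of Lemma 6, with $2\epsilon$ in place of $\epsilon$, therefore applies uniformly in $\theta$ and gives
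$$\mathbf W_\beta(\nu,\nu_\epsilon)\le C\epsilon^{1-\sigma}\{\epsilon/s_0+(\epsilon^\sigma/a')^\kappa\}.\tag{25}$$
Here $C$ depends only on $d,\sigma,L,\beta$. Taking $a'=s_0=a$ proves the first part.

For the second, divide $\mathbb X$ into $l^d$ equal cubes, with $4N\le l^d\le CN$. Choose $\epsilon$ so that $a(2l)^{-d}\{V(\epsilon)-V(a)\}=1$; then $\epsilon\ge cN^{-1/\sigma}$. By (1), the concentric half-size copy of each cube contains an atom of $\tilde\mu_\nu$ larger than $\epsilon$ with probability at least $1/2$.

Under any coupling, the expected number of cubes that have such an atom, and whose interior misses the support of $\tilde\mu'$, is at least $l^d/2-N\ge N$. Testing against $1\wedge\operatorname{dist}(x,\operatorname{supp}\tilde\mu')^\beta$ gives
$$\mathbb E\|\tilde\mu_\nu-\tilde\mu'\|_\beta\ge N\epsilon\,(4l)^{-\beta}\ge cN^{1-1/\sigma-\beta/d}.\qquad\square$$

### 5.7. Proof of Corollary 5

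Since $\nu^*\le\nu$, condition (2) holds for $\nu^*$ with the same $L$, which bounds the number of atoms. By (6), $K_n\le nC_k$. Hence $\nu^*\ge(a/e)\,\nu_*$ on $(0,s_0]\times\mathbb X$, where $1/s_0=1/a+nC_k$. Inequality (25) with $\beta=d=1$ gives
$$\mathbf W_1\big(\nu^*,(\nu^*)_\epsilon\big)\le C\epsilon\,(1+n\epsilon^{1-\sigma}).$$
Use the same latent variables and fixed jumps in both draws, and apply (7). $\square$

## References

[1] Arbel, J. and Prünster, I. (2017). A moment-matching Ferguson & Klass algorithm. *Stat. Comput.* **27** 3–17.

[2] Asmussen, S. and Rosiński, J. (2001). Approximations of small jumps of Lévy processes with a view towards simulation. *J. Appl. Probab.* **38** 482–493.

[3] Autran, A. (2026). Second-order Wasserstein response for Lévy laws. arXiv:2610.01411.

[4] Campbell, T., Huggins, J. H., How, J. P. and Broderick, T. (2019). Truncated random measures. *Bernoulli* **25** 1256–1288.

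[5] Catalano, M. and Lavenant, H. (2023). Merging rate of opinions via optimal transport on random measures. arXiv:2305.06116.

[6] Catalano, M. and Lavenant, H. (2024). Hierarchical integral probability metrics: A distance on random probability measures with low sample complexity. arXiv:2402.00423.

[7] Catalano, M., Lavenant, H., Lijoi, A. and Prünster, I. (2021). A Wasserstein index of dependence for random measures. arXiv:2109.06646.

[8] Catalano, M., Lijoi, A. and Prünster, I. (2020). Approximation of Bayesian models for time-to-event data. *Electron. J. Statist.* **14** 3366–3395.

[9] Dykstra, R. L. and Laud, P. (1981). A Bayesian nonparametric approach to reliability. *Ann. Statist.* **9** 356–367.

[10] González Cázares, J., Kramer-Bang, D. and Mijatović, A. (2024). Asymptotically optimal Wasserstein couplings for the small-time stable domain of attraction. arXiv:2411.03609.

[11] Indyk, P. and Thaper, N. (2003). Fast image retrieval via embeddings. In *Third International Workshop on Statistical and Computational Theories of Vision*.

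[12] James, L. F. (2005). Bayesian Poisson process partition calculus with an application to Bayesian Lévy moving averages. *Ann. Statist.* **33** 1771–1799.

[13] Kang, W. Y. and Lim, T. S. (2025). On optimal Markovian couplings of Lévy processes. arXiv:2509.23086.

[14] Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

[15] Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process*. Cambridge University Press.

[16] Lee, J., Miscouridou, X. and Caron, F. (2019). A unified construction for series representations and finite approximations of completely random measures. arXiv:1905.10733.

[17] Leeb, W. (2018). Approximating snowflake metrics by trees. *Appl. Comput. Harmon. Anal.* **45** 405–424.

[18] Lim, T. S. and Ooi, R. S. (2026). Optimal couplings of Lévy processes in the class of immersion couplings. arXiv:2606.24290.

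[19] Mariucci, E. and Reiß, M. (2018). Wasserstein and total variation distance between marginals of Lévy processes. *Electron. J. Statist.* **12** 2482–2514.

[20] Nguyen, X. (2016). Borrowing strength in hierarchical Bayes: Posterior concentration of the Dirichlet base measure. *Bernoulli* **22** 1535–1571.

[21] Villani, C. (2009). *Optimal Transport: Old and New*. Springer.
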